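# When Does a Largest-Deficit Server Pool Stay on Its Quota?

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** Lin and Zhang (2026) implement their plan for generating, reviewing, and approving code with a policy called Quota Tracking. In its pooled mode, each freed server goes to the category that is furthest behind its cumulative quota. We ask how far from quota this rule runs in the long run. We study one pool of $N$ servers with every category backlogged and no fallback mode.

**Methodology/results:** With a common exponential service rate we obtain exact formulas. The mean lag behind quota is the same for every $N$, and the mean-square occupancy error equals that of random assignment. For a common phase-type service law, the answer depends on the density at zero. If a job consists of one, two, or three exponential stages in sequence, the mean lag has order $1$, $\sqrt N$, or $N$. The first two orders hold for any number of categories, and we prove the third for two. In the third case, a large pool started at its target stays there, on the fluid scale, over every fixed horizon, yet leaves it in the long run.

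**Managerial implications:** Correct average shares do not guarantee planned throughput. In a two-category workflow with three-stage generation, full pooling loses a fixed fraction of approved value at every large scale. Pooling only the servers left over after rounding keeps the mean lag bounded for every common phase-type law, and in that workflow it makes the lost fraction vanish.

## 1. Introduction

A capacity plan for coding agents assigns each task category a share of a server pool. Those shares rarely correspond to whole numbers of servers. Lin and Zhang (2026) resolve this by pooling. The operator records how much server time each category is owed and gives every freed server to the category owed the most. Under exponential service, their fluid analysis concludes that the amounts owed are $o(N)$ over a fixed horizon.

The rule needs no estimate of service times, and it appears to correct its own errors. The correction is indirect, however. An assignment changes occupancy, and occupancy changes the deficit only as time passes. A category therefore keeps collecting servers until its deficit is repaid, and by then it holds too many. The overshoot may die out or grow.

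This suggests three questions. How large are the deficits in the long run? Does the answer depend on the shape of the service distribution, which the planning program ignores? If the deficits are large, does approved throughput suffer?

We make three contributions, all for a pool in which every category is backlogged. First, we solve the exponential case. With a common rate $\mu$ and shares $b_i$, the mean lag is exactly $(1-\sum_i b_i^2)/\mu$ for every pool size. With category-dependent rates it stays between two positive constants.

Second, we identify the feature of a common phase-type service density $g$ that sets the order of the lag. Suppose $g$ has a positive sine transform, as every nonincreasing $g$ does. If $g(0)>0$, the mean lag converges to $(1-\sum_i b_i^2)/g(0)$. If $g(0)=0$ and $g''(0)<0$, it has order $\sqrt N$. In contrast, for two categories and any $g$ with $g(0)=0$ and $g''(0)>0$, it has order $N$. A run that reads, edits, and tests in three exponential stages is of this last kind.

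Third, we show that lag of order $N$ can cause a throughput loss of order $N$, however the maintainers are scheduled. A small change in the pooling rule prevents it.

### 1.1. Literature Review

**Fair scheduling.** Serving the flow that has received the least is a standard idea in fair queueing (Demers et al. 1989), which Blanquer and Özden (2001) extend to several servers. For language-model serving, Sheng et al. (2024) bound the service gap of a related counter rule by a multiple of batch capacity. They also show that this order is unavoidable for work-conserving nonpreemptive schedulers. These guarantees concern worst-case job sequences.

**Many-server control.** Atar et al. (2011) show that routing by cumulative idleness equalizes idleness across exponential pools in the Halfin–Whitt regime. Natural controls can also destabilize large exponential systems, through the activity graph (Stolyar and Yudovina 2013) or through overload switching (Perry and Whitt 2016). The instability here arises in a single pool from the shape of the service law.

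**Relay feedback and passivity.** With two categories, the fluid version of the rule is a relay system of relative degree two. Local stability of deterministic relay systems is classical (Anosov 1959, Johansson et al. 1999). Our condition $g(0)>0$ corresponds to the standard stable case, and $g(0)=0$ is its boundary. The sine condition is a Popov-type positive-real condition, which we use through the Meyer–Kalman–Yakubovich lemma. Our energy function is modeled on Lyapunov and storage functions for best-response dynamics (Hofbauer and Sandholm 2009, Fox and Shamma 2013). Its corrections follow the perturbed test function method (Kushner 1984).

**Positioning.** Worst-case analysis allows a lag of order $N$, and fluid analysis from the target gives $o(N)$. Neither separates the three regimes found here. To our knowledge, the exact formulas and the long-run orders are new. They do not conflict with the guarantee of Lin and Zhang, which assumes exponential service and includes a fallback to reservations.

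Section 2 gives the model. Section 3 states the results on lag, Section 4 turns to throughput, and Section 5 concludes. The Appendix contains all proofs.

## 2. Problem Formulation

### 2.1. Pool and Policy

There are $N$ servers and $I\ge2$ categories, with fixed shares $b_i>0$ that sum to one. Every category always has waiting work. This idealizes an overloaded generation pool whose capacity binds.

Let $X_i(t)$ be the number of servers working on category $i$. The occupancy error and the deficit are
$$Y=X-Nb,\qquad D(t)=-\int_0^tY(s)\,ds .$$
The *leader* $\ell$ is the category with the largest deficit. Ties go to the largest shortfall $-Y_i$ and then to the lowest index. Service is nonpreemptive, and a freed server immediately starts a job of the leader.

We measure distance from quota by the *lag*
$$\Phi=\max_iD_i-b\cdot D .$$
Deficits sum to zero, so $b_{\min}\|D\|_\infty\le\Phi\le2\|D\|_\infty$. With equal shares, $\Phi$ is the largest deficit. We write $|\cdot|$ for the Euclidean norm and put $\Gamma=1-\sum_ib_i^2$.

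For fixed $N$, the long-run average $\langle F\rangle$ is the limit of $T^{-1}\mathbb E\int_0^TF\,dt$ along any sequence $T\to\infty$ on which the averages under discussion converge. Our bounds are uniform over such sequences and over the initial state, so they apply to both the upper and the lower limit. Constants $c,C>0$ may depend on the shares and the service law, but not on $N$.

### 2.2. Service Times

Service times are independent. Outside Theorem 1, they have a common phase-type density
$$g(t)=ae^{St}h,\qquad h=-S\mathbf 1,$$
with mean $1/\mu$. Here the row vector $a$ is the initial phase law, $S$ is the subgenerator, and every phase can be visited. The phase of each server is a Markov chain with irreducible generator $A=S+ha$ and stationary law $\pi$. Write
$$g_k=g^{(k)}(0)=aS^kh .$$

**Assumption 1 (Positive sine transform).** For every $\omega>0$, $\sigma(\omega):=\int_0^\infty\sin(\omega t)g(t)\,dt>0$.

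We impose this assumption only where stated. It holds for nonincreasing phase-type densities, as one sees by pairing successive half-periods of the sine. It also holds for two sequential exponential stages with rates $s_1,s_2$, where
$$\sigma(\omega)=\frac{s_1s_2(s_1+s_2)\,\omega}{(s_1^2+\omega^2)(s_2^2+\omega^2)}.$$

## 3. Long-Run Lag

### 3.1. Exponential Service

**Theorem 1 (Lag independent of pool size).** *Let category $i$ have exponential service times with rate $\mu_i$. For every $N\ge1$,*
$$\frac{\mu_{\min}(1-b_{\max})}{\mu_{\max}^2}\le\langle\Phi\rangle\le\frac{\mu_{\max}}{\mu_{\min}^2},\qquad \mu_{\min}N\langle\Phi\rangle\le\langle|Y|^2\rangle\le\mu_{\max}N\langle\Phi\rangle .$$
*If all rates equal $\mu$, then*
$$\langle\Phi\rangle=\Gamma/\mu,\qquad\langle|Y|^2\rangle=N\Gamma .$$

With a common rate, a pool of any size is on average less than one job's work from its quota. Occupancy is controlled much less well. If each freed server drew its category independently from $b$, stationary occupancy would be multinomial, with mean-square error $N\Gamma$. The largest-deficit rule has exactly the same error.

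### 3.2. The Density at Zero

**Theorem 2 (Bounded and square-root lag).** *Let $I\ge2$ and let the service law be phase-type.*

1. *The mean lag satisfies $\langle\Phi\rangle\le CN$. If $g_0=0$, then $\langle\Phi^2\rangle\ge cN$ for large $N$.*
2. *Under Assumption 1, if $g_0>0$, then*
$$\langle\Phi\rangle=\Gamma/g_0+O(N^{-1/2}),\qquad\langle|Y|^2\rangle=N\mu\Gamma/g_0+O(N^{1/2}).$$
3. *Under Assumption 1, if $g_0=0$ and $g_2<0$, then*
$$\langle\Phi\rangle=\Theta(N^{1/2}),\qquad\langle|Y|^2\rangle=\Theta(N^{3/2}).$$

Part 2 shows that the rate $\mu$ in Theorem 1 enters as the density at zero. What keeps a large pool on quota is the frequency of very short jobs.

**Theorem 3 (Linear lag).** *Let $I=2$, with arbitrary shares, and let the service law be phase-type with $g_0=0$ and $g_2>0$. Then*
$$\langle\Phi\rangle=\Theta(N),\qquad\langle|Y|^2\rangle=\Theta(N^2).$$
*Nevertheless, suppose the initial fraction of servers on category $i$ in phase $k$ tends to $b_i\pi_k$. Then, for each fixed $T$, $\sup_{t\le T}(|D(t)|+|Y(t)|)/N\to0$ in probability.*

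The limits of large scale and long horizon thus do not commute in this case. For sequential exponential stages with arbitrary rates, the theorems give the following orders.

| Stages | Density at zero | Mean lag | Root-mean-square occupancy error |
|---|---|---|---|
| One | $g_0=s_1$ | $1$ | $N^{1/2}$ |
| Two | $g_0=0$, $g_2=-s_1s_2(s_1+s_2)$ | $N^{1/2}$ | $N^{3/4}$ |
| Three ($I=2$) | $g_0=0$, $g_2=s_1s_2s_3$ | $N$ | $N$ |

A heuristic explains the table. The deficit moves like a particle in a V-shaped well, with energy about $N\mu\Phi+|Y|^2/2$. Random completions add energy at a rate of order $N$. Short jobs remove it at a rate of order $Ng_0\Phi$, so the balance is at $\Phi\asymp1$. When $g_0=0$, the leading removal rate has order $-g_2\Phi^2$. For $g_2<0$ the balance is at $\Phi\asymp\sqrt N$. For $g_2>0$ this term also adds energy, and the swings grow until they involve a fixed fraction of the pool.

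## 4. Approved Throughput

### 4.1. Pooling the Remainder

*Remainder pooling* dedicates $\lfloor Nb_i\rfloor$ servers to category $i$. At most $I-1$ servers are left. They follow the largest-deficit rule among the categories for which $Nb_i$ is not an integer.

**Proposition 1 (Bounded lag for every phase-type law).** *Under remainder pooling with a common phase-type law, $|Y_i|<I$ at all times, $\langle Y\rangle=0$, and $\langle\Phi\rangle\le C$ for all $N$.*

The rule therefore delivers fractional shares exactly, which was the purpose of pooling.

### 4.2. The Cost of Full Pooling

Consider the direct route of the Lin–Zhang workflow with two categories. The pool generates changes in three sequential exponential stages. Maintainers inspect category $i$ at exponential rate $\nu_i$, where $\nu_1\ne\nu_2$. A waiting change becomes obsolete at rate $\theta_i>0$. An inspected change is approved with probability $1-\alpha_i>0$ and then earns $r_i>0$. Otherwise it returns to the generation backlog.

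Staff the workflow as the plan requires, with $\lfloor N\mu\sum_ib_i/\nu_i\rfloor$ maintainers. The *loss* is the planned reward rate $N\mu\sum_ir_i(1-\alpha_i)b_i$ minus the long-run reward rate.

**Proposition 2 (Linear throughput loss).** *In this workflow, full pooling at generation has loss at least $cN$ for large $N$, under every nonanticipating schedule for the maintainers. Remainder pooling, with $\lfloor N\mu b_i/\nu_i\rfloor$ nonidling maintainers dedicated to category $i$, has loss $O(\sqrt N)$.*

Both rules generate each category at exactly its planned average rate. Under full pooling the mix swings, so the maintainers' workload does too. Changes then become obsolete while maintainers are overloaded, and capacity goes unused at other times.

## 5. Conclusion

The largest-deficit rule holds a backlogged exponential pool within a bounded mean distance of its quota. That accuracy relies on very short jobs. Two service stages raise the lag to order $\sqrt N$. With two categories, three stages raise it to order $N$. An operator who pools to avoid rounding losses can obtain the same shares by pooling only the remainder.

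Three cases remain open: the analogue of Theorem 3 for more than two categories, the exact order when $g_0=g_2=0$, and Parts 2 and 3 of Theorem 2 without Assumption 1.

## Appendix. Proofs

### A.1. Balance Equations and Proof of Theorem 1

The state consists of $D$ and each server's category and phase. Let $L$ be the generator, with right derivatives along the motion of $D$. The tie-breaking rule gives $L\max_iD_i=-Y_\ell$.

**Lemma 1.** *If $F$ is locally Lipschitz and of polynomial growth in $D$, then $\langle LF\rangle=0$.*

*Proof.* Fix $N$. Let $M_T$ be the longest service time among jobs started by time $T$, counting initial jobs by their remaining times. Jobs start at a bounded rate, so $\mathbb EM_T^{2q}=O(T)$ and hence $\mathbb EM_T^q=O(\sqrt T)$ for every $q$.

A category with negative deficit is not the leader and starts no job. Thus $D_i(T)\ge-NM_T$ for every $i$. Deficits sum to zero, so $\mathbb E|D(T)|^q=O(\sqrt T)$. Divide Dynkin's formula by $T$. ∎

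Applying the lemma to $D$, $\max_iD_i$, and $|D|^2$ gives
$$\langle Y\rangle=0,\qquad\langle Y_\ell\rangle=0,\qquad\langle D\cdot Y\rangle=0.\tag{1}$$

*Proof of Theorem 1.* Put $\Delta_i=D_\ell-D_i$ and
$$V=\sum_i\mu_iX_i\Delta_i+\tfrac12|Y|^2 .$$
Between completions, $\Delta_i$ changes at rate $Y_i-Y_\ell$. A completion in category $i\ne\ell$ changes $V$ by $-\mu_i\Delta_i+Y_\ell-Y_i+1$. The terms in $Y$ cancel, so
$$LV=-\sum_i\mu_i^2X_i\Delta_i+\sum_{i\ne\ell}\mu_iX_i .$$
Similarly,
$$L(D\cdot Y)=-|Y|^2+\sum_i\mu_iX_i\Delta_i .$$
Both expressions have average zero. Since $\sum_iX_i\Delta_i=N\Phi-D\cdot Y$, (1) gives
$$\Big\langle\sum_iX_i\Delta_i\Big\rangle=N\langle\Phi\rangle,\qquad\Big\langle\sum_{i\ne\ell}X_i\Big\rangle=N\langle1-b_\ell\rangle .$$
The inequalities follow by bounding each $\mu_i$.

With a common rate, $LX_i=\mu(N1\{\ell=i\}-X_i)$. Hence $\langle1\{\ell=i\}\rangle=b_i$ and $\langle1-b_\ell\rangle=\Gamma$, which gives the two equalities. ∎

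### A.2. Identities for Phase-Type Service

Let server $j$ have category $c_j$ and phase $k_j$. Put $d=D/N$, $y=Y/N$, $f=e_\ell-b$, and $\varphi=\Phi/N=f\cdot d$, where $e_\ell$ is a unit vector. Define a row vector $p$ and a matrix $z$ by
$$p_k=\frac1N\sum_j1\{k_j=k\}-\pi_k,\qquad z_{ik}=\frac1N\sum_j(1\{c_j=i\}-b_i)1\{k_j=k\}.$$
Then $y=z\mathbf 1$, and the completion rate per server is $\lambda=\mu+ph$. Also put
$$\zeta=z-ya,\qquad w=\zeta+d\,aA,\qquad\varepsilon=|p|+|\zeta|,\qquad\bar d=|d|\wedge1 .$$

The variables $y,z,\zeta,p$ are bounded. They jump by $O(1/N)$ at total rate $O(N)$. For a function with Lipschitz gradient in these variables, $L$ therefore obeys the chain rule up to $O(1/N)$. Direct calculation gives
$$\begin{gathered}Ld=-y,\qquad L\varphi=-f\cdot y,\qquad Ly=\lambda f-zh,\qquad Lz=zS+\lambda fa,\\ Lp=pA,\qquad L\zeta=\zeta A+y\,aA,\qquad Lw=wA-d\,aA^2 .\end{gathered}\tag{2}$$

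**A universal bound.** Let $m=-S^{-1}\mathbf 1$ be the vector of mean remaining service times, and put $\Xi_i=D_i-\sum_{j:c_j=i}m_{k_j}$. Then $L\Xi_i=Nb_i-N\lambda1\{\ell=i\}/\mu$, so
$$\langle\lambda1\{\ell=i\}\rangle=\mu b_i .\tag{3}$$
When $\ell=i$ we have $D_i\ge0$, so the negative part satisfies $\Xi_i^-\le CN$. The jumps of $\Xi_i$ are bounded and occur at rate at most $CX_i+N\lambda1\{\ell=i\}$. Consequently,
$$\tfrac12L(\Xi_i^-)^2\le-Nb_i\Xi_i^-+CN^2\lambda1\{\ell=i\}+CX_i .$$
Average this inequality using (1) and (3), and note that $D_i^-\le\Xi_i^-$. For every $N\ge1$,
$$\Big\langle\sum_i|D_i|\Big\rangle=2\sum_i\langle D_i^-\rangle\le CIN,\tag{4}$$
where $C$ depends only on the service law.

**Energy identities.** The rate per server at which servers change category is
$$J=\frac1N\sum_{j:c_j\ne\ell}h_{k_j}=\lambda(1-b_\ell)-(zh)_\ell .$$
Let $v=\lambda\varphi-d\cdot zh+\frac12|y|^2$. Each change of category has $\frac12|\Delta y|^2=N^{-2}$, so (2) gives the exact identities
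$$Lv=(pSh-\mu g_0)\varphi-d\cdot zSh+J/N,\qquad L(d\cdot y)=-|y|^2+\lambda\varphi-d\cdot zh .\tag{5}$$
By (1), we may replace $z$ by $\zeta$ in the averages of $d\cdot zSh$, $d\cdot zh$, and $(zh)_\ell$. With (3), this gives
$$\mu g_0\langle\varphi\rangle=\frac{\mu\Gamma+O(\langle\varepsilon\rangle)}N+O(\langle|d|\varepsilon\rangle),\qquad\langle|y|^2\rangle=\mu\langle\varphi\rangle+O(\langle|d|\varepsilon\rangle).\tag{6}$$

**Phase variables.** The vector $p$ and the rows of $\zeta$ and $w$ have zero sum. On such row vectors $A$ is Hurwitz. Choose a positive definite quadratic form $\Pi_0$ on them with $\nabla\Pi_0(x)\cdot xA=-2|x|^2$, and extend it to matrices by summing over rows. By (2),
$$\begin{aligned}L\Pi_0(p)&\le-|p|^2+C/N,\\ L\Pi_0(\zeta)&\le-|\zeta|^2+C|y|^2+C/N,\\ L\Pi_0(w)&\le-|w|^2+C|d|^2+C/N .\end{aligned}\tag{7}$$
Hence
$$\langle\varepsilon^2\rangle\le C\big(\min\{\langle|d|^2\rangle,\langle|y|^2\rangle\}+1/N\big).\tag{8}$$

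Finally, put $\hat d=d/\sqrt{1+|d|^2}$. This map has a bounded Jacobian, $|\hat d|\le\bar d$, and $\hat d\cdot f\ge c\bar d$. Since $Ly=\mu f+O(\varepsilon+|y|)$, Young's inequality gives
$$L(\hat d\cdot y)\ge c\bar d-C(\varepsilon^2+|y|^2).\tag{9}$$

### A.3. Proof of Theorem 2

*Part 1.* The upper bound follows from (4). Let $g_0=0$ and put $x^2=N\langle|d|^2\rangle$, which we may assume finite. By (6), (8), and the Cauchy–Schwarz inequality,
$$\mu\Gamma\le C(x+1)(x+N^{-1/2}).$$
Thus $x\ge c$ for large $N$, which is the lower bound.

For Parts 2 and 3 we use the following published result.

**Meyer–Kalman–Yakubovich lemma** (Ioannou and Sun 1996, Section 3.5). *Let $M$ be Hurwitz and let $H(s)=H_\infty+\gamma^\top(s-M)^{-1}\beta$ satisfy $\operatorname{Re}H(i\omega)>0$ for all real $\omega$. Suppose that either $H_\infty>0$, or $H_\infty=0$ and $\lim_{\omega\to\infty}\omega^2\operatorname{Re}H(i\omega)>0$. Then there are a positive definite quadratic form $\Pi$ and $c>0$ such that*
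$$\nabla\Pi(x)\cdot(Mx+\beta t)\le t(\gamma^\top x+H_\infty t)-c|x|^2$$
*for all vectors $x$ and scalars $t$. The realization need not be minimal.*

**Lemma 2.** *Put $r=1$ under the hypotheses of Part 2 and $r=2$ under those of Part 3. Then $\langle|d|^q\rangle=O(N^{-q/r})$ for every integer $q\ge1$.*

*Proof. Step 1 (dissipation in the phase variables).* Consider one row of the linear system $\dot\zeta=\zeta A+y\,aA$, with input $y$ and output $zh=\zeta h+g_0y$. Let $H$ be its transfer function, and let $\hat g$ be the Laplace transform of $g$.

To compute $H$, drive $\dot z=zS+ta$ by a scalar input $t$. The transfer function from $t$ to $y=z\mathbf 1$ is $(1-\hat g(s))/s$, and $zh=t-\dot y$. Therefore
$$H(s)=\frac{s}{1-\hat g(s)}-s,\qquad H(0)=\mu,\qquad\operatorname{Re}H(i\omega)=\frac{\omega\,\sigma(\omega)}{|1-\hat g(i\omega)|^2}\quad(\omega\ne0).$$
Integration by parts gives $\omega\sigma(\omega)=g_0-g_2\omega^{-2}+O(\omega^{-4})$. The cited lemma thus applies to $H$ when $r=2$, and to $H$ minus a small positive constant when $r=1$. Summing over rows,
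$$L\Pi(\zeta)\le y\cdot zh-c|\zeta|^2-cg_0|y|^2+C/N .$$

Define
$$u_1=\mu\varphi+(ph)(\varphi\wedge1)+\tfrac12|y|^2+\Pi(\zeta).$$
The first two terms have drift $-\lambda f\cdot y+O(|p|\bar d)$, because $\varphi\ge1$ implies $\bar d\ge c$. Hence
$$Lu_1\le-c|\zeta|^2-cg_0|y|^2+C|p|\bar d+C/N .\tag{10}$$

*Step 2 (dissipation in the deficit).* If $r=1$, put $U=\hat d\cdot y$, which satisfies (9).

If $r=2$, then $ah=0\ne\pi h$, so $a\ne\pi$ and $aA\ne0$. Choose a column vector $\xi$ with $aA\xi=1$. Put $x=d+\zeta\xi$ and $\bar x=|x|\wedge1$. By (2),
$$Lx=\zeta A\xi=O(\varepsilon),\qquad Ly=\mu f+O(\varepsilon),\qquad x\cdot f\ge c|x|-C\varepsilon .$$
The map $\Psi(x)=x|x|/(1+|x|^2)$ is $O(\bar x^2)$. Its Jacobian is Lipschitz and $O(\bar x)$. It follows that
$$L(\Psi(x)\cdot y)\ge c\bar x^2-C\bar x\varepsilon-C/N\ge c'\bar d^2-C'\varepsilon^2-C/N .$$
The Jacobian of $\hat d$ is the identity plus $O(\bar d)$, so
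$$L(|y|^2\,\hat d\cdot y)\le-|y|^4+C\bar d|y|^2+C/N\le-\tfrac12|y|^4+C'\bar d^2+C/N .$$
Put $U=\Psi(x)\cdot y-\eta_1|y|^2\,\hat d\cdot y$ with $\eta_1$ small. Then
$$LU\ge c(\bar d^2+|y|^4)-C\varepsilon^2-C/N .\tag{11}$$

*Step 3 (a Lyapunov function).* In both cases $|U|\le C(|d|+|\zeta|^2)$. Also $|ph|(\varphi\wedge1)\le\mu\varphi/2+C|p|^2$. Let
$$u=u_1-\eta U+B\,\Pi_0(p),$$
choosing first $\eta$ small and then $B$ large. By (7) and (9)–(11),
$$u\asymp|d|+|y|^2+\varepsilon^2,\qquad Lu\le-c(u\wedge1)^r+C/N .$$

*Step 4 (moments).* The gradient of $u$ in $(y,\zeta,p)$ is uniformly Lipschitz and $O(\sqrt u)$. A jump therefore changes $u$ by $O((\sqrt u+1/N)/N)$. Taylor's formula gives
$$Lu^{q+1}\le-cu^q(u\wedge1)^r+C(u+N^{-2})^q/N .$$
Treat separately the cases in which $u$ is above and below a large multiple of $N^{-1/r}$. For large $N$ this yields
$$Lu^{q+1}\le-u^q/N+CN^{-1-q/r}.$$
Lemma 1 completes the proof. ∎

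*Part 2.* Lemma 2 and (8) give $\langle|d|^2\rangle=O(N^{-2})$ and $\langle\varepsilon^2\rangle=O(N^{-1})$. Thus $\langle|d|\varepsilon\rangle=O(N^{-3/2})$, and both formulas follow from (6).

*Part 3.* Lemma 2 gives $\langle|d|\rangle=O(N^{-1/2})$. Together with Part 1 and the Cauchy–Schwarz inequality, it also gives
$$\langle|d|\rangle\ge\langle|d|^2\rangle^2/\langle|d|^3\rangle\ge cN^{-1/2}.$$
By (6) and (8), $\langle|y|^2\rangle=\mu\langle\varphi\rangle+O(1/N)=\Theta(N^{-1/2})$. ∎

### A.4. Proof of Theorem 3

Rescale time so that $\mu=1$, and label the categories so that $b:=b_1\le\frac12$. In this proof, $d,y,f,z,\zeta,w$ denote first coordinates or first rows. We halve $\varphi$ and $v$ accordingly, so that
$$\varphi=fd=(1-b)d^++bd^-,\qquad v=\lambda\varphi-d\,zh+\tfrac12y^2=J|d|+\tfrac12y^2 .$$
Put
$$s=(w,p),\qquad E=\varphi+\tfrac12y^2,\qquad u=v+d^2,\qquad\tau=|s|+E .$$
Because $g_0=0$, we have $aA=aS$, $Ah=Sh$, and $\pi Sh=0$. Equations (2) and (5) give
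$$\begin{gathered}Ly=f+O(\tau),\qquad L(ph)=pSh,\qquad L(wh)=wSh-g_2d,\\ Lv=(pSh)\varphi-(wSh-g_2d)\,d-g_1dy+J/(2N).\end{gathered}\tag{12}$$

The first three terms of $Lv$ sum to $|d|N^{-1}\sum_{j:c_j\ne\ell}(Sh)_{k_j}$. The off-diagonal entries of $S$ are nonnegative, so $Sh\ge-Ch$ entrywise. Thus $Lv\ge-Cv$. Since $u\ge d^2+y^2/2$ and $Ld^2=-2dy$,
$$Lu\ge-Cu\quad\text{in every state.}\tag{13}$$

Let $\mathcal N=\{u\le u_*,\ |s|\le4\eta\}$, where $\eta$ and $u_*$ are small constants. On $\mathcal N$ we have $J=1-b_\ell+O(|s|+|d|)\ge c$. Hence $u\asymp v\asymp E$ and $v=E+O(E\tau)$ there.

*Step 1 (energy grows near the target).* We work on $\mathcal N$. Define
$$\kappa=-\frac{2(1-2b)}{3b(1-b)},\qquad\chi=\frac{y\varphi+y^3/3-(1-2b)dy/3}{b(1-b)} .$$
The identity $f^2=(1-2b)f+b(1-b)$ gives $f\varphi=(1-2b)\varphi+b(1-b)d$. Using $Ly=f+O(\tau)$ and $L\varphi=-fy$, we obtain
$$\begin{aligned}LE&=O(\sqrt E\,\tau+1/N),\\ L(dy)&=3\varphi-2E+O(E\tau),\\ L\chi&=d-\kappa E+O\big(E\tau+(\sqrt E+1/N)/N\big).\end{aligned}$$

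Write $\simeq$ for equality up to
$$O\big(E^{3/2}\tau+E\tau^2+(|s|+\sqrt E+1/N)/N\big).$$
Both $dy$ and $\chi$ are $O(E^{3/2})$. Also $Ls=O(\tau)$ and $Lv=O(E\tau+E^{3/2}+1/N)$. If $\xi$ is $E$ or a linear function of $s$, the product rule therefore gives
$$L(\xi\,dy)\simeq\xi(3\varphi-2E),\qquad L(\xi\chi)\simeq\xi(d-\kappa E).$$
It also gives
$$L((ph)v)\simeq(pSh)E,\qquad L((wh)v)\simeq(wSh-g_2d)E .$$

For a constant $\beta>0$, define the correction
$$U=-\tfrac12g_1d^2-\tfrac23(ph)v-\tfrac13(pSh)\,dy+\kappa(wh)v+(wSh-g_2\kappa E)\chi-g_2\beta E\,dy .$$
The drift of the first term cancels $-g_1dy$ in (12). The next two terms cancel $(pSh)\varphi$. The fourth and fifth combine with $-(wSh-g_2d)d$ to give $g_2(d-\kappa E)^2$. Therefore
$$L(v+U)\simeq g_2\big[(d-\kappa E)^2+\beta E(2E-3\varphi)\big]+J/(2N).$$

Put $\gamma=2b/(1-b)$. The function $d\mapsto2E-3\varphi(d)$, with $E$ held fixed, is 3-Lipschitz and equals $\gamma E$ at $d=\kappa E$. Hence $2E-3\varphi\ge\gamma E-3|d-\kappa E|$. With $\beta=2\gamma/9$, the bracket is at least $\gamma^2E^2/9$.

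Since $g_2>0$, Young's inequality absorbs the error terms. For small $\eta,u_*$ and large $N$,
$$L(v+U)\ge c(u^2+1/N)-Cu|s|^2\quad\text{on }\mathcal N.\tag{14}$$

*Step 2 (removing the restriction on $s$).* Let $\rho(s)\in[0,1]$ be smooth, equal to one for $|s|\le2\eta$, and zero for $|s|\ge3\eta$. Put
$$G=u+\rho(s)(U-d^2).$$
On $\mathcal N$, we have $U-d^2=O(E(|s|+\sqrt E))$ and $L(U-d^2)=O(E+1/N)$. Fix $\eta$ small. For small $u_*$, these estimates and (13) show that on all of $\{u\le u_*\}$,
$$u/2\le G\le2u,\qquad LG\ge-Cu-C/N .$$

Let $F=G\exp(-B\Pi_0(s))$, where $\Pi_0(s)=\Pi_0(w)+\Pi_0(p)$. The variable $s$ is bounded on $\{u\le u_*\}$, so $F\asymp u$ there. The jumps of $G$ and $F$ are $O((\sqrt u+1/N)/N)$. By (7) and convexity of the exponential,
$$e^{B\Pi_0(s)}LF\ge LG+BG\big(|s|^2-Cd^2-C/N\big)-C_B(\sqrt u+1/N)/N .$$

If $|s|\le\eta$, then $LG$ obeys (14) and $d^2\le Cu^2$. If $|s|>\eta$, then $BG|s|^2\ge B\eta^2u/2$ and $d^2\le u_*$. Choose $B$ large and then decrease $u_*$. For large $N$, on $\{u\le u_*\}$,
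$$LF\ge\begin{cases}c(F^2+1/N),&|s|\le\eta,\\-C/N,&|s|>\eta .\end{cases}\tag{15}$$

*Step 3 (time spent away from the target).* Put $x=F+\Lambda N^{-1/2}$ with $\Lambda\ge1$. For large $N$, each jump of $F$ has size at most $x/2$. The sum over jumps of rate times squared size is at most $C(F+N^{-2})/N$. Hence
$$L(-1/x)\ge\frac1{x^2}\Big[LF-\frac{C(F+N^{-2})}{Nx}\Big]\ge\frac1{x^2}\Big[LF-\frac{C'}{\Lambda}\Big(F^2+\frac1N\Big)\Big].$$
Fix $\Lambda$ large, so that $x^2\asymp F^2+1/N$. By (15), on $\{u\le u_*\}$ the right side is at least $c$ when $|s|\le\eta$ and at least $-C$ otherwise.

Let $\rho_*$ be smooth, equal to one on $[0,u_*/2]$, and zero on $[3u_*/4,\infty)$. Put $\Theta=-\rho_*(u)/x$, taken to be zero where $\rho_*(u)=0$. For large $N$:

- If $u\le u_*/4$, then $L\Theta=L(-1/x)$.
- If $u_*/4<u\le u_*$, then $x\ge c$. Here $\Theta$ is Lipschitz in $(d,y,s)$ uniformly in $N$, so $|L\Theta|\le C$.
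- If $u>u_*$, then $L\Theta=0$.

With $\mathcal G=\{u\le u_*/4,\ |s|\le\eta\}$, we have shown that $L\Theta\ge c1_{\mathcal G}-C1_{\mathcal G^c}$. Lemma 1 gives $\langle1_{\mathcal G^c}\rangle\ge c/(c+C)$.

Outside $\mathcal G$, the sum $\bar d+y^2+\varepsilon^2$ is bounded below by a positive constant. By (8) and (9), its average is at most $C(\langle y^2\rangle+1/N)$. Thus $\langle y^2\rangle\ge c$ for large $N$. The second identity in (6) then gives $\langle|d|\rangle\ge c$. The upper bounds follow from (4) and $|y|\le1$.

*Step 4 (fixed horizons).* Under the stated initial condition, $u+|s|^2\to0$ at time zero. On $\mathcal N$, (2) and (12) give
$$L(u+|s|^2)\le C(u+|s|^2+1/N).$$
Stop when $u+|s|^2$ first exceeds any small fixed level. By the inequalities of Gronwall and Markov, the probability of stopping before $T$ tends to zero. ∎

### A.5. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $N'=\sum_i(Nb_i-\lfloor Nb_i\rfloor)\le I-1$. The bound on $Y_i$ is immediate, and $D_i\equiv0$ whenever $Nb_i$ is an integer. If $N'>0$, the other deficits are exactly those of a pool of $N'$ servers with shares $(Nb_i-\lfloor Nb_i\rfloor)/N'$. Apply (1) and (4) to that pool. The constant in (4) does not depend on the shares. ∎

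*Proof of Proposition 2.* Let $Q_i$ and $Z_i$ count the category-$i$ changes waiting for and undergoing inspection. Let $No_i$ be the category-$i$ generation completion rate, and put $x_i=(Q_i+Z_i)/N-\mu b_i/\nu_i$. Starting an inspection does not change $x_i$. Under any schedule, its drift is
$$Lx_i=o_i-\mu b_i-\nu_ix_i+(\nu_i-\theta_i)Q_i/N .\tag{16}$$

The count $Q_i+Z_i$ is dominated by an infinite-server queue with arrival rate $CN$ and service rate $\nu_i\wedge\theta_i$. All long-run moments of $x_i$ and $Q_i/N$ are therefore bounded uniformly in $N$, and $\langle LF\rangle=0$ for polynomials $F$ in $(x,z)$. Under either rule, (3) and the balance of $X_i$ give $\langle o_i\rangle=\mu b_i$. The loss thus equals $\sum_ir_i(1-\alpha_i)\theta_i\langle Q_i\rangle$.

*Full pooling.* Suppose the loss is $o(N)$ along some sequence of systems and schedules. Call a quantity *negligible* if its long-run mean square tends to zero along this sequence.

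We have $\langle Q_i/N\rangle\to0$, so (16) gives $\langle x_i\rangle\to0$. Maintainer capacity gives $x_1+x_2\le(Q_1+Q_2)/N$, so $\langle|x_1+x_2|\rangle\to0$. By the moment bounds, $Q_i/N$ and $x_1+x_2$ are negligible. By (7), so is $p$.

Let $\xi$ and $\xi'$ be linear functions of $(x,z)$. If $\xi$ and $L\xi-\xi'$ are negligible, then $\xi'$ is negligible, because
$$0=\langle L(\xi\xi')\rangle=\langle\xi'L\xi\rangle+\langle\xi L\xi'\rangle+O(1/N)=\langle\xi'^2\rangle+o(1).$$

We apply this implication repeatedly, using $o_i=b_i\lambda+(zh)_i$ in (16). Applied to $x_1+x_2$, it shows that $\nu_1x_1+\nu_2x_2$ is negligible. Since $\nu_1\ne\nu_2$, each $x_i$ is negligible. Applied to $x_i$, it shows that $zh$ is negligible.

For three sequential stages, $g_0=g_1=0$, so $L(zh)=zSh$ and $L(zSh)=zS^2h$. These are negligible in turn. The vectors $h,Sh,S^2h$ form a triangular basis of $\mathbb R^3$. Hence $z$, and with it $y=z\mathbf 1$, is negligible. This contradicts Theorem 3.

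*Remainder pooling.* The phases of the dedicated generation servers are independent Markov chains, so $\langle(o_i-\mu b_i)^2\rangle=O(1/N)$. With dedicated nonidling maintainers, $Q_i/N=x_i^++O(1/N)$. Equation (16) then gives
$$Lx_i^2\le-cx_i^2+C(o_i-\mu b_i)^2+C/N .$$
Thus $\langle x_i^2\rangle=O(1/N)$ and $\langle Q_i\rangle=O(\sqrt N)$. ∎
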